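# Worst-Case Price of Real-Time Constraints in Optimal Congestion Control

Claude

*Autonomous unpublished manuscript*

Abstract— **The primal congestion control algorithm minimizes a natural cost functional, and it has been proposed that real-time link capacity constraints be imposed directly on this optimal control problem. This paper determines how much the optimal cost can grow as a result. The model is a delay-free fluid network in which every source has an access link and the initial and equilibrium rates are feasible. For constant gains, the worst-case ratio of the constrained to the unconstrained cost, over link price functions, capacities and initial rates, is exactly $1/\sin\varphi$. Here $\varphi$ is the smallest gain-weighted angle between two jointly independent groups of rows of the routing matrix. A decentralized controller guarantees this ratio under strict feasibility. With $n$ sources and equal gains, the ratio is $\sqrt n$ for a single bottleneck and at most $2n^2$ if each route has at most two shared links. It can be exponential with three, and is $n^{(1/2+o(1))n}$ in the worst network. Near equilibrium, and if every link carries a one-hop flow, the transposed formula gives the price of buffer and delay limits for the dual algorithm.**

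## I. Introduction

Since the works [1] and [2], congestion control protocols have been understood as distributed algorithms for a static utility maximization problem (see [3]). This theory describes where the transmission rates settle, but it permits links to be overloaded on the way. Lavaei, Doyle and Low [4], [5] showed that the primal and dual algorithms also minimize cost functionals that measure the transient. They proposed imposing physical requirements, such as real-time capacity or buffer constraints, on these optimal control problems. They did not determine what such a requirement costs.

Several methods for maintaining feasibility are now available. The safe gradient flow of [6] keeps the feasible set invariant. The safe dual gradient method of [7] produces feasible rates at every iteration, with regret $O(\sqrt T)$. The safety filters of [8] are optimal for functionals constructed for that purpose. These works do not compare the constrained and unconstrained optima of one fixed functional, and no formula for this comparison appears to be known for the functionals of [4].

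This paper finds the worst case exactly. Suppose that every source has an access link, that the gains are constant, and that the initial and equilibrium rates are feasible. Then the worst-case ratio of the two optima for the primal functional is determined by one angle of the routing matrix, whatever the utility functions and the horizon. The lower bound applies to all controllers, including centralized ones that plan the entire trajectory. Under strict feasibility, the upper bound is achieved by the primal algorithm with a barrier and a suitably increased gain. Rate-dependent gains are also covered, and a local counterpart is proved for the dual functional.

Some of the ingredients are classical. Barrier functions are standard, and the underlying cost identity is De Giorgi's description of gradient flows [9]. Weight-independent bounds obtained from the bases of a matrix go back to Hoffman [10] and Stewart [11]. The angle used here is related to the $\delta$-distance of [12], which compares a single row with a span of other rows, and to the circuit imbalance measures surveyed in [13]. The contribution is the exact equality between this angle and an optimal control ratio. It depends on the nonnegativity of the routing matrix, which allows the worst direction to persist throughout a transient.

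Section II reviews the primal functional, and Section III poses the problem, which is solved in Section IV. Section V examines the role of the topology, Section VI treats the dual algorithm, and Section VII concludes the paper. The longer proofs are collected in the appendix.

## II. Preliminaries

Consider a set $\mathcal S$ of $n$ sources and a set $\mathcal L$ of links. Source $r$ transmits at the rate $x_r>0$ along the route $\mathcal L(r)$. Write the $l$-th row of the routing matrix $R$ as a nonzero column vector $a_l\in\{0,1\}^n$. Link $l$ has load $y_l=a_l^Tx$ and capacity $c_l$, and is called *shared* if more than one source uses it. For a positive diagonal matrix $K$, let $\langle v,w\rangle_K=v^TKw$ and $\|v\|_K^2=v^TKv$. Vector inequalities are entrywise, and $s_+=\max\{s,0\}$.

*Assumption 1:* Every source $r$ has an access link used by no other source, so that the unit vector $e_r$ is a row of $R$.

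This assumption is in force until Section VI. The capacity of an access link may be viewed as the peak rate of its source. Every zero-one matrix containing the unit rows describes a network, since consecutive links of a route can be joined by private links, which merely repeat these rows.

### A. Primal algorithm

Each utility function $U_r:(0,\infty)\to\Re$ is increasing, strictly concave and twice differentiable, and tends to $-\infty$ at zero. Each price function $f_l:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing. Assume that:

$$V(x)=\sum_{r\in\mathcal S}U_r(x_r)-\sum_{l\in\mathcal L}\int_0^{y_l}f_l(y)\,dy \tag{1}$$

attains its maximum at a point $x^*$. Set $y^*=Rx^*$ and $W(x)=V(x^*)-V(x)$. The function $W$ is strictly convex, and its sublevel sets are compact subsets of the open orthant.

Let $K(x)$ be the diagonal matrix of the positive continuous gains $k_r(x_r)$. The primal algorithm is $\dot x=-K(x)\nabla W(x)$. The functional of [4, Theorem 5], shifted by the constant $V(x^*)$ so that resting at equilibrium costs nothing, is:

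$$J_T=\frac12\int_0^T\Big(\|u\|_{K(x)^{-1}}^2+\|\nabla W(x)\|_{K(x)}^2\Big)dt+W(x(T)) \tag{2}$$

where $\dot x=u$, $x(0)=x_0$, and $u$ is square integrable. Completing the square gives:

$$J_T=W(x_0)+\frac12\int_0^T\big\|u+K(x)\nabla W(x)\big\|_{K(x)^{-1}}^2dt \tag{3}$$

Hence the primal algorithm is optimal, with cost $W(x_0)$.

The network structure will enter through the representation:

$$\nabla W(x)=\sum_{l\in\mathcal L}\psi_l(y_l)\,a_l \tag{4}$$

in which each $\psi_l$ is continuous, non-decreasing and zero at $y_l^*$. To obtain it, take $\psi_l(y)=f_l(y)-f_l(y_l^*)$, and add $U_r'(x_r^*)-U_r'(y)$ on one access link of each source $r$.

## III. Motivation and problem formulation

The primal algorithm can overload a link even if it starts and ends at feasible rates, because one source may speed up before another has made room. Following [4], impose the real-time constraint:

$$Rx(t)\le c,\qquad t\in[0,T] \tag{5}$$

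and let $J_T^c$ be the infimum of (2) subject to (5). Assume that:

$$Rx_0\le c,\qquad Rx^*\le c,\qquad x_0\ne x^* \tag{6}$$

Thus the constraint excludes neither the starting point nor the destination, and any extra cost is due to the transient.

Fix the routing matrix, the gains, the utility functions and $T>0$. Define the *price of the real-time capacity constraint* as:

$$\rho=\sup\frac{J_T^c}{W(x_0)} \tag{7}$$

where the supremum is over all price functions, capacities and initial rates satisfying (6). The objective is to compute $\rho$.

The same functional is used in the numerator and the denominator. Adding a barrier to $V$ would make the resulting algorithm optimal for a different functional, which says nothing about (7). It is also not evident that $\rho$ is finite, since the price functions can be arbitrarily steep and (2) charges for the full gradient even when a saturated link prevents the sources from following it.

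## IV. Price of capacity constraints for primal algorithm

### A. Simple illustrative example

Let two sources with unit gains share a link that is exactly full at $x^*$, and write $z=x-x^*$. As an idealization, take an infinite horizon and $W=\frac12z_1^2$, so that only the first source is sensitive to its rate. Start at $z(0)=(-1,1)$. The primal algorithm raises $z_1$ and leaves $z_2$ unchanged. It costs $1/2$ and overloads the link.

Now impose $z_1+z_2\le0$ and put $m=(z_2-z_1)/2$. Then $-z_1\ge m$ and $\|\dot z\|^2\ge2\dot m^2$. Any feasible trajectory of finite cost therefore pays at least:

$$\frac12\int_0^\infty(2\dot m^2+m_+^2)\,dt\ \ge\ \sqrt2\int_0^\infty|\dot m|\,m_+\,dt\ \ge\ \frac{\sqrt2}{2} \tag{8}$$

The trajectory $z(t)=e^{-t/\sqrt2}z(0)$ attains this bound. The ratio is thus $\sqrt2=1/\sin45^\circ$, and $45^\circ$ is the angle between the access row $(1,0)$ and the shared row $(1,1)$.

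### B. General case

Call two disjoint nonempty sets $E,N\subset\mathcal L$ an *independent pair* if the vectors $a_l$, $l\in E\cup N$, are linearly independent. Let $\varphi$ be the smallest angle in the inner product $\langle\cdot,\cdot\rangle_K$, over all independent pairs, between a nonzero vector in $\mathrm{span}\{a_l:l\in E\}$ and one in $\mathrm{span}\{a_l:l\in N\}$. Define:

$$\theta(R,K)=\frac1{\sin\varphi} \tag{9}$$

with $\theta=1$ if $n=1$. The distance from a unit vector to a subspace is the sine of the angle between them, so equivalently:

$$\theta(R,K)=\max\frac{\big\|\sum_{l\in E}\beta_la_l\big\|_K}{\big\|\sum_{l\in\mathcal B}\beta_la_l\big\|_K} \tag{10}$$

where $\mathcal B$ ranges over the sets of linearly independent rows, $E\subseteq\mathcal B$, and $\beta\in\Re^{\mathcal B}$ is nonzero.

*Theorem 1:* Under Assumption 1, for every choice of utility functions and every $T>0$:

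$$\rho=\sup_{x>0}\ \theta(R,K(x)) \tag{11}$$

In particular, $\rho=\theta(R,K)<\infty$ for constant gains. The value of $\rho$ is unchanged if the first two inequalities in (6) are required to be strict.

The proof is given in the appendix. The two groups of links have distinct roles in the extremal instances:

- The links in $E$ have steep price functions, and determine the direction in which the sources are pushed.
- The links in $N$ are saturated, and block most of that motion.

When $\varphi$ is small, the sources must travel a long way along the boundary to obtain a small improvement.

Two geometric facts underlie the theorem. The first shows that the worst angle is attained with the signs that prices and capacity constraints can produce.

*Lemma 1:* If $\varphi<\pi/2$, there are an independent pair $(E,N)$ and unit vectors:

$$g=\sum_{l\in E}\xi_la_l,\qquad \nu=\sum_{l\in N}\lambda_la_l \tag{12}$$

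such that all $\xi_l$ and $\lambda_l$ are positive and $\langle g,\nu\rangle_K=\cos\varphi$.

*Proof:* Take unit vectors $g_0=\sum_{E_0}\beta_la_l$ and $\nu_0=-\sum_{N_0}\beta_la_l$ that attain $\varphi$. Regroup the terms by sign, setting $g=\sum_l(\beta_l)_+a_l$ and $\nu=\sum_l(-\beta_l)_+a_l$. Then $g-\nu=g_0-\nu_0$. Since $a_l\ge0$, one has $|g_0+\nu_0|\le g+\nu$ entrywise. As $K$ is diagonal, $\|g_0+\nu_0\|_K\le\|g+\nu\|_K$. Consequently:

$$\cos\varphi\le\frac{\|g+\nu\|_K^2-\|g-\nu\|_K^2}{\|g+\nu\|_K^2+\|g-\nu\|_K^2}=\frac{2\langle g,\nu\rangle_K}{\|g\|_K^2+\|\nu\|_K^2} \tag{13}$$

Thus $g$ and $\nu$ are nonzero, and the right side is at most the cosine of their angle. The sets $E=\{l:\beta_l>0\}$ and $N=\{l:\beta_l<0\}$ form an independent pair, so this angle equals $\varphi$ by minimality. Normalizing $g$ and $\nu$ completes the proof. ■

The second fact limits how much of the gradient can be cancelled, even when the links involved are linearly dependent.

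*Lemma 2:* Let $z\in\Re^n$, $v=\sum_l\xi_la_l$ and $w=\sum_l\lambda_la_l$. Suppose that $\xi_la_l^Tz>0$ whenever $\xi_l\ne0$, and $\lambda_la_l^Tz>0$ whenever $\lambda_l\ne0$. Then:

$$\|v\|_K\le\theta(R,K)\,\|v+w\|_K \tag{14}$$

*Proof:* Discard the links with $a_l^Tz=0$, and put $\hat a_l=\mathrm{sign}(a_l^Tz)\,a_l$. The polyhedron:

$$\Big\{(\alpha,\beta)\ge0:\ \sum_l(\alpha_l+\beta_l)\hat a_l=v+w\Big\} \tag{15}$$

contains $(|\xi|,|\lambda|)$, and is bounded because every $\hat a_l^Tz$ is positive. The convex function $\|\sum_l\alpha_l\hat a_l\|_K$ attains its maximum on it at a vertex. At a vertex, the columns belonging to positive variables are linearly independent. Hence $\alpha$ and $\beta$ have disjoint supports whose union is an independent set of rows. By (10), the maximum is at most $\theta(R,K)\|v+w\|_K$. ■

### C. A decentralized controller

Suppose that $Rx_0<c$ and $Rx^*<c$. Give each link a threshold $\bar y_l$ with $\max\{a_l^Tx_0,y_l^*\}\le\bar y_l<c_l$, and the barrier:

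$$b_l(y)=\frac{(y-\bar y_l)_+}{c_l-y},\qquad y<c_l \tag{16}$$

*Theorem 2:* Under these conditions, let $\sigma$ be a constant such that $\sigma\ge\theta(R,K(x))$ whenever $W(x)\le W(x_0)$. Under the controller:

$$u_r=\sigma k_r(x_r)\Big(U_r'(x_r)-\sum_{l\in\mathcal L(r)}\big(f_l(y_l)+b_l(y_l)\big)\Big) \tag{17}$$

every solution exists for all $t\ge0$, satisfies $Rx(t)<c$, and converges to $x^*$. Moreover, $J_T\le\sigma W(x_0)$ for every $T>0$.

The proof is given in the appendix. Once $\sigma$ and the thresholds are set, each link uses only its own load, and each source uses only its own rate and route price. For constant gains one may take $\sigma=\theta(R,K)$. Theorem 1 then shows that no centralized controller has a better worst-case guarantee.

### D. Effect of spare capacity

A second bound, which does not involve $\theta$, is available when the equilibrium leaves room on every link.

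*Theorem 3:* Assume (6), constant gains and $Rx^*<c$. With $\Delta=\min_l(c_l-y_l^*)/\|a_l\|_K$:

$$\frac{J_T^c}{W(x_0)}\le\max\Big\{1,\ \frac{\|x_0-x^*\|_{K^{-1}}}{\Delta}\Big\} \tag{18}$$

The proof is given in the appendix. For instance, let $K=I$ and $y^*\le(1-\alpha)c$ with $0<\alpha<1$. Then $\|x_0-x^*\|\le\sqrt n\,c_{\max}$ and $\Delta\ge\alpha c_{\min}/\sqrt n$, so the ratio is at most $nc_{\max}/(\alpha c_{\min})$. The very large prices found next therefore require nearly full links or very unequal capacities.

## V. Effect of network topology

*Corollary 1:* If $n\ge2$ sources with constant gains share a single link, and no other link is shared, then:

$$\rho=\sqrt{\frac{\sum_rk_r}{\min_rk_r}} \tag{19}$$

*Proof:* A pair that omits the shared row $\mathbf 1$ spans orthogonal subspaces. By symmetry, assume that $\mathbf 1$ belongs to $N$. Then $E$ consists of the access links of a proper subset $S$ of the sources. In Lemma 1, $\nu$ is proportional to $\mathbf 1$ plus a nonnegative vector supported outside $S$. Hence $\cos^2\varphi\le\sum_{r\in S}k_r/\sum_rk_r$. Equality holds for the pair in which $N$ contains only the shared link, and the best $S$ omits just one source of smallest gain. ■

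For a general network, let $\kappa$ be the largest modulus of an entry of the inverse of a nonsingular square submatrix of $R$.

*Theorem 4:* Under Assumption 1 and with equal constant gains:

$$\kappa\le\rho\le n^2\kappa \tag{20}$$

Furthermore, for such gains:

1. The price is at most $n^2$ if $R$ is totally unimodular, as it is when the routes are intervals of a line or directed paths in an oriented tree. For even $n$, some line network has $\rho\ge n^2/16$.
2. The price is at most $2n^2$ if each route has at most two shared links, or if each link carries at most two sources.
3. There is a network with at most three shared links per route and at most three sources per link for which $\rho\ge1.46^{\,n-3}$.
4. The largest price over all networks with $n$ sources is $n^{(1/2+o(1))n}$.

Finally, there is a network with at most $2n$ shared links for which $\rho\ge n^{(1/2-o(1))n}$ for every choice of gain functions.

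The proof is given in the appendix. Parts 2 and 3 identify a sharp transition from polynomial to exponential price. The last statement shows that tuning the gains cannot in general remove the growth.

## VI. Price of buffer and delay limits for dual algorithm

In the dual algorithm, the state is the price vector $p$ and the input is $x\ge0$. For $p>0$ the dynamics are $\dot p=H(Rx-c)$, where the diagonal gain matrix $H$ is taken to be constant. Imposing (5) would prevent every price from rising, so the natural real-time constraints here concern the queues. With $q=R^Tp$, consider:

$$q(t)\le\bar q,\qquad t\in[0,T] \tag{21}$$

If $h_l=1/c_l$, then $p_l$ is a queueing delay and (21) limits the delay of each route. For a route consisting of one link, it is a buffer limit.

*Assumption 2:* Every route is nonempty, every link carries a flow that uses no other link, and each $U_r''$ is continuous and negative.

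This replaces Assumption 1. Let $x^*$ maximize $\sum_rU_r(x_r)$ subject to $Rx\le c$, where $c>0$, and let $p^*$ be the multiplier vector. The one-hop flows ensure that $p^*>0$ and $Rx^*=c$. Put $q^*=R^Tp^*$ and:

$$D(p)=\sup_{v>0}\Big\{\sum_rU_r(v_r)-p^T(Rv-c)\Big\},\qquad W(p)=D(p)-D(p^*) \tag{22}$$

After $D(p^*)$ is subtracted, the dual functional of [4, Theorem 1 and Corollary 1] has a nonnegative integrand, terminal cost $W(p(T))$ and minimum value $W(p_0)$. While $p$ is near $p^*$, its integrand is that of (2), with $(x,u,K)$ replaced by $(p,\dot p,H)$. In that region:

$$\nabla W(p)=\sum_r\big(x_r^*-U_r'^{-1}(q_r)\big)R_r \tag{23}$$

where $R_r$ is the $r$-th column of $R$. This is (4) for the matrix $R^T$.

*Theorem 5:* Under Assumption 2, fix $c$, $H$ and $T$, and let $\theta=\theta(R^T,H)$.

1. For any utility functions and limits $\bar q\ge q^*$, there is a neighborhood of $p^*$ with the following property. From every $p_0$ in it with $R^Tp_0\le\bar q$, some nonnegative rate trajectory satisfies (21) at a cost of at most $\theta W(p_0)$.
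2. For every $\Gamma<\theta$, there are utility functions, limits $\bar q\ge q^*$, and feasible initial prices $p_0\ne p^*$ arbitrarily close to $p^*$, for which every rate trajectory satisfying (21) costs at least $\Gamma W(p_0)$.

The proof is given in the appendix. Unlike Theorem 2, this result is local, and the input constructed in its proof is not decentralized. Since $\kappa$ is unchanged by transposition, the proof of (20) gives $\kappa\le\theta(R^T,I)\le|\mathcal L|^2\kappa$. With equal gains, the same matrix quantity therefore governs both prices up to polynomial factors.

## VII. Conclusions

This work measures the cost of imposing real-time constraints on the functionals minimized by congestion control algorithms. For networks with access links, constant gains and feasible initial and equilibrium rates, the worst-case price of capacity constraints in the primal problem is the reciprocal sine of an angle of the routing matrix. A decentralized controller meets this guarantee under strict feasibility. With equal gains the price is polynomial on lines and oriented trees, but can be exponential in other sparse networks. Under the assumptions of Section VI, the transposed formula holds locally for buffer and delay limits in the dual problem. The global dual problem and the effect of feedback delays are not addressed.

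## Appendix

*Proof of Theorem 2:* Define:

$$\Psi(x)=W(x)+\sum_l\int_0^{y_l}b_l(y)\,dy \tag{24}$$

Then $\Psi\ge W$, $\Psi(x_0)=W(x_0)$ and $\Psi(x^*)=0$. The closed-loop system is $\dot x=-\sigma K(x)\nabla\Psi(x)$, which has a continuous right side and satisfies:

$$\dot\Psi=-\sigma\|\nabla\Psi\|_{K(x)}^2 \tag{25}$$

The integral of $b_l$ diverges at $c_l$. Hence $\{\Psi\le W(x_0)\}$ is a compact subset of $\{x>0:Rx<c\}$, and solutions exist for all time and remain in it. If $\Psi(x(t))$ had a positive limit, the trajectory would stay in a compact set on which $\nabla\Psi\ne0$, contradicting (25). Thus $x(t)\to x^*$.

Apply Lemma 2 with $z=x-x^*$, $v=\nabla W(x)$ and $w=\sum_lb_l(y_l)a_l$. The sign condition holds for $v$ by (4), and for $w$ because $b_l(y_l)>0$ implies $y_l>y_l^*$. Therefore:

$$\|\nabla W\|_{K(x)}\le\sigma\|\nabla\Psi\|_{K(x)} \tag{26}$$

along the trajectory. The running cost in (2) is then at most $\sigma^2\|\nabla\Psi\|_{K(x)}^2=-\sigma\dot\Psi$. Since $\sigma\ge1$ and $0\le W\le\Psi$:

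$$J_T\le\sigma\big(\Psi(x_0)-\Psi(x(T))\big)+W(x(T))\le\sigma W(x_0) \tag{27}$$

This completes the proof. ■

Two further lemmas are needed for Theorem 1.

*Lemma 3:* Every sequence of trajectories $x^j$ from $x_0$ with bounded costs has a subsequence converging uniformly to a trajectory $x$ with $J_T(x)\le\liminf_jJ_T(x^j)$. In particular, under (6), $J_T^{c+\delta\mathbf 1}\to J_T^c$ as $\delta\downarrow0$.

*Proof:* First pass to a subsequence whose costs converge to the lower limit. Applying (3) on $[t,T]$ gives $W(x^j(t))\le J_T(x^j)$. The trajectories thus lie in one compact set, on which $K$ and $K^{-1}$ are bounded, and so their derivatives are bounded in $L^2$. Along a further subsequence, $x^j\to x$ uniformly and $\dot x^j\to\dot x$ weakly. Then $K(x^j)^{-1/2}\dot x^j\to K(x)^{-1/2}\dot x$ weakly. The $L^2$ norm is weakly lower semicontinuous, and the remaining terms of (2) converge.

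For the last claim, apply this to nearly optimal trajectories for the capacities $c+\delta\mathbf 1$, and note that $J_T^{c+\delta\mathbf 1}\le J_T^c<\infty$. ■

To state the second lemma, fix a point $x^*>0$, put $K_0=K(x^*)$, and suppose that $\theta=\theta(R,K_0)>1$. Unmarked inner products refer to $K_0$. Take $E,N,g,\nu$ from Lemma 1. Since $g$ and $\nu$ attain the smallest angle between their two subspaces, the projection of $\nu$ onto the span of $E$ is $g\cos\varphi$. Likewise, the projection of $g$ onto the span of $N$ is $\nu\cos\varphi$. Hence $d=g-\nu\cos\varphi$ satisfies:

$$\|d\|_{K_0}=\sin\varphi,\qquad \langle a_l,d\rangle=\begin{cases}0& l\in N\\ \langle a_l,g\rangle\sin^2\varphi& l\in E\end{cases} \tag{28}$$

Nonnegativity of the rows gives $\langle a_l,g\rangle\ge\xi_l\|a_l\|_{K_0}^2>0$ for $l\in E$. One can therefore define positive weights $\omega_l$, a matrix $Q$ and a vector $z_0$ by:

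$$\omega_l=\frac{\xi_l}{\langle a_l,g\rangle},\qquad Q=\sum_{l\in E}\omega_la_la_l^T,\qquad z_0=-\frac{K_0d}{\sin^2\varphi} \tag{29}$$

It follows from (12) and (28) that:

$$QK_0g=g,\qquad z_0^TQz_0=1,\qquad d^Tz_0=-1,\qquad a_l^Tz_0=0\quad(l\in N) \tag{30}$$

*Lemma 4:* For every $\Gamma\in(0,\theta)$ there are $\eta,\tau>0$ with the following property. Let $W\ge0$ vanish at $x^*$, and let $\nabla W$ be differentiable there with derivative $P$. Suppose that $\|P/M-Q\|\le\eta$ for some $M\ge\tau/T$. Then, for all sufficiently small $\epsilon>0$, every trajectory from $x_0=x^*+\epsilon z_0$ that satisfies $a_l^T(x(t)-x^*)\le0$ for $l\in N$ has $J_T>\Gamma W(x_0)$.

*Proof:* First consider any path $z:[0,\tau]\to\Re^n$ with $z(0)=z_0$ and $a_l^Tz\le0$ for $l\in N$. Let:

$$I=\int_0^\tau\big(\|z'\|_{K_0^{-1}}^2+\|Qz\|_{K_0}^2\big)\,ds \tag{31}$$

The scalar $m=-d^Tz$ satisfies $m(0)=1$ and $\theta|m'|\le\|z'\|_{K_0^{-1}}$. The coefficients of $\nu$ are positive, so $\nu^Tz\le0$. By (30):

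$$\|Qz\|_{K_0}\ge-\langle g,Qz\rangle=-g^Tz=m-(\nu^Tz)\cos\varphi\ge m \tag{32}$$

With $\mu=\min_sm_+(s)^2$, this yields:

$$I\ge\int_0^\tau(\theta^2m'^2+m_+^2)\,ds\ge\theta\int_0^\tau|(m_+^2)'|\,ds\ge\theta(1-\mu) \tag{33}$$

Also $I\ge\tau\mu$, and therefore:

$$I\ge\frac{\theta\tau}{\theta+\tau} \tag{34}$$

Fix $\Gamma'\in(\Gamma,\theta)$, and choose $\tau$ so that the right side of (34) exceeds $\Gamma'$. Take $\eta\le1$ such that $\Gamma(1+\eta\|z_0\|^2)<\Gamma'$. Suppose that, for arbitrarily small $\epsilon$, some trajectory satisfying the constraints has $J_T\le\Gamma W(x_0)$. Write it as $x(t)=x^*+\epsilon z(Mt)$. As $\epsilon\to0$:

$$\frac{2W(x_0)}{\epsilon^2M}\to z_0^T(P/M)z_0\le1+\eta\|z_0\|^2 \tag{35}$$

Dropping the nonnegative cost incurred after time $\tau/M$ gives, for small $\epsilon$:

$$\int_0^\tau\Big(\|z'\|_{K(x)^{-1}}^2+\Big\|\frac{\nabla W(x^*+\epsilon z)}{\epsilon M}\Big\|_{K(x)}^2\Big)ds\le\Gamma' \tag{36}$$

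Choose a neighborhood of $x^*$ in which $K(x)\preceq2K_0$. Until the trajectory leaves it, (36) and the Cauchy-Schwarz inequality give $\|z(s)-z_0\|_{K_0^{-1}}\le\sqrt{2\Gamma'\tau}$. For small $\epsilon$, the trajectory consequently cannot leave it while $s\le\tau$.

On this bounded set of values of $z$, one has $K(x)\to K_0$ and $\nabla W(x^*+\epsilon z)/(\epsilon M)\to(P/M)z$ uniformly as $\epsilon\to0$. Hence (36) implies $I\le\Gamma'+C\eta+o(1)$, where $C$ depends only on $K_0,Q,z_0,\Gamma'$ and $\tau$. If $\eta$ is chosen small enough, this contradicts (34). ■

*Proof of Theorem 1:* Let $\bar\theta$ be the right side of (11). For the upper bound, assume that $\bar\theta$ is finite. Any instance satisfying (6) becomes strictly feasible when $c$ is replaced by $c+\delta\mathbf 1$. Theorem 2 gives $J_T^{c+\delta\mathbf 1}\le\bar\theta W(x_0)$, and Lemma 3 then gives $\rho\le\bar\theta$. The same lemma shows that restricting (7) to strictly feasible instances does not change its value.

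For the lower bound, $\rho\ge1$ by (3). Fix any $x^*>0$ with $\theta(R,K(x^*))>1$, put $y^*=Rx^*$, and take a positive $\Gamma<\theta(R,K(x^*))$. Choose $p^*>0$ such that:

$$\sum_{l\in\mathcal L(r)}p_l^*=U_r'(x_r^*),\qquad r\in\mathcal S \tag{37}$$

This is possible by giving every link a small price and placing the remainder on an access link of each source. With the data in (29), define:

$$f_l(y)=\begin{cases}\big(p_l^*+M\omega_l(y-y_l^*)\big)_+& l\in E\\ p_l^*& l\notin E\end{cases}\qquad c_l=\begin{cases}y_l^*& l\in N\\ y_l^*+1& l\notin N\end{cases} \tag{38}$$

By (37), $x^*$ maximizes $V$. The derivative of $\nabla W$ at $x^*$ is:

$$P=MQ-\mathrm{diag}\big(U_r''(x_r^*)\big) \tag{39}$$

so Lemma 4 applies for large $M$. By (30), $x_0=x^*+\epsilon z_0$ satisfies (6) for small $\epsilon$. Thus $\rho\ge\Gamma$. Since $\Gamma$ and $x^*$ were arbitrary, $\rho\ge\bar\theta$. ■

*Proof of Theorem 3:* Let $\sigma$ be the right side of (18). Run (17) with capacities $c+\delta\mathbf 1$ and thresholds $\bar y=c$. The proof of Theorem 2 uses the size of $\sigma$ only through $\sigma\ge1$ and (26). By Lemma 3, it is enough to verify (26).

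Let $z,v,w$ be as in that proof. Convexity gives $z^T\nabla\Psi\ge0$, so $\|z\|_{K^{-1}}$ never exceeds its initial value $r_0$. If $v=0$ or $w=0$, then (26) is immediate. Otherwise, $v^Tz\ge0$ and:

$$w^Tz\ge\Delta\sum_lb_l(y_l)\|a_l\|_K\ge\Delta\|w\|_K \tag{40}$$

In the inner product of $K$, the vector $K^{-1}z$ therefore makes an angle of at most $\pi/2$ with $v$, and at most $\arccos(\Delta/r_0)$ with $w$. The angle between $v$ and $-w$ is then at least $\arcsin(\Delta/r_0)$. Hence $\|v+w\|_K\ge(\Delta/r_0)\|v\|_K$, which proves (26). ■

*Proof of Theorem 4:* Scaling $K$ does not change (10), so take $K=I$. Any independent set of rows extends to a nonsingular $n\times n$ submatrix $A$ of $R$. The ratio in (10) is at most $\|A\|\|A^{-1}\|\le n\cdot n\kappa$.

Conversely, let $B$ be a square submatrix with $|(B^{-1})_{rl}|=\kappa$. Adjoin to its links the access links of the sources that do not index a column of $B$. These rows form a basis, in which the expansion of $e_r$ has coefficient $(B^{-1})_{rl}$ on $a_l$. Taking $E=\{l\}$ in (10) gives $\rho\ge\kappa$. This proves (20).

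*Part 1.* A totally unimodular matrix has $\kappa=1$. Interval matrices and directed-path matrices of oriented trees are totally unimodular, and remain so when unit rows are appended [15, Chapter 19].

For the lower bound, let $n=2\ell$ and place the links $1,\dots,\ell$ in series. Source $r\le\ell$ uses links $r-1$ and $r$, except that source 1 uses only link 1. The other $\ell$ sources use the whole line. The line links and the access links of the long sources are independent. Put $\beta_l=(-1)^ll$ on the line, and choose the access coefficients to cancel the coordinates of the long sources. Every other coordinate is $\pm1$, so the denominator in (10) is $\sqrt\ell$. Let $E$ consist of the line links with the same parity as $\ell$. Each long source then contributes a coordinate of modulus $\ell+(\ell-2)+\cdots\ge\ell^2/4$ to the numerator. Hence $\rho\ge\ell^2/4=n^2/16$.

*Part 2.* The argument is the familiar one for half-integrality (see [13, Section 3.2]). Let $B$ be a nonsingular zero-one matrix with at most two ones per row. A column $v$ of $B^{-1}$ spans the solution space of the homogeneous equations given by all but one row of $B$. These have the form $v_i=0$ or $v_i+v_j=0$, so the sign vector of $v$ also solves them. Thus $v$ is a multiple of its sign vector, and the remaining equation forces that multiple to be $1$ or $1/2$. The entries of $B^{-1}$ therefore have modulus at most one. By transposition, the same holds if $B$ has at most two ones per column.

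This settles the case of two sources per link. In the other case, list the unshared rows of a nonsingular submatrix first, to bring it to the form:

$$\begin{pmatrix}I&0\\ C&B\end{pmatrix},\qquad\text{with inverse}\qquad\begin{pmatrix}I&0\\-B^{-1}C&B^{-1}\end{pmatrix} \tag{41}$$

The columns of $B$ and $C$ contain at most two ones, so $\kappa\le2$.

*Part 3.* In addition to the access links, let link $l\in\{1,\dots,n\}$ carry those of the sources $l,l-1,l-3$ that exist. The resulting triangular Toeplitz matrix has an inverse whose entries are the coefficients of $1/(1+t+t^3)$. Their moduli satisfy $F_0=F_1=F_2=1$ and $F_j=F_{j-1}+F_{j-3}$. Since $1.46^3<1.46^2+1$, induction gives $\kappa\ge F_{n-1}\ge1.46^{\,n-3}$.

*Part 4.* Let $\chi(n)$ be the largest modulus of an entry of the inverse of a nonsingular $n\times n$ zero-one matrix. Alon and Vu [14] proved that $\chi(n)=n^{(1/2+o(1))n}$. The function $\chi$ is non-decreasing, as is seen by padding with an identity block. By (20), the largest price lies between $\chi(n)$ and $n^2\chi(n)$.

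For the last statement, take $B$ with $|(B^{-1})_{rl}|=\chi(n)$, and let $r'$ be a source on link $l$. Form $R$ from the access rows, the rows of $B$, and the rows of $B$ with columns $r$ and $r'$ interchanged. Applying (10) to the two copies gives, for every $K$:

$$\theta(R,K)\ge\chi(n)\max\Big\{\sqrt{k_{r'}/k_r},\ \sqrt{k_r/k_{r'}}\Big\}\ge\chi(n) \tag{42}$$

Theorem 1 completes the proof. ■

*Proof of Theorem 5:* By (23) and Assumption 2, $W$ has a positive definite Hessian at $p^*$. Its sublevel set through $p_0$ is therefore compact when $p_0$ is near $p^*$, and shrinks to $p^*$ as $p_0\to p^*$.

For part 1, apply the proof of Theorem 2 to the matrix $R^T$, with representation (23), limits $\bar q+\delta\mathbf 1$, thresholds $\bar q$ and $\sigma=\theta$. This gives a price trajectory of cost at most $\theta W(p_0)$. It is the gradient flow of a convex function in a constant metric. Such a flow is nonexpansive, so comparison with its time shifts shows that its speed does not increase:

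$$\|\dot p(t)\|_{H^{-1}}\le\theta\|\nabla W(p_0)\|_H \tag{43}$$

Let $\delta\downarrow0$ as in Lemma 3. The limit satisfies (21), (43) and the same cost bound. To realize it, start from $x^*$ and add $\dot p_l(t)/h_l$ to the rate of one one-hop flow on each link $l$. Then $H(Rx-c)=\dot p$, and (43) ensures that $x(t)>0$ when $p_0$ is sufficiently close to $p^*$.

Part 2 is immediate if $\theta=1$. Otherwise, construct $E,N,\omega,Q,z_0$ for $(R^T,H)$, so that $E$ and $N$ are now sets of sources. Choose $x^*>0$ with $Rx^*=c$, which the one-hop flows make possible, and choose any $p^*>0$. Take utility functions with:

$$U_r'(x_r^*)=q_r^*,\qquad -\frac1{U_r''(x_r^*)}=\begin{cases}M\omega_r& r\in E\\ 1& r\notin E\end{cases} \tag{44}$$

Then $(x^*,p^*)$ is the equilibrium, and the Hessian of $W$ at $p^*$ is $MQ+\sum_{r\notin E}R_rR_r^T$. Set $\bar q_r=q_r^*$ for $r\in N$, and $\bar q_r=q_r^*+1$ otherwise.

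The proof of Lemma 4 uses the form (2) of the cost only near the equilibrium, and elsewhere uses only its nonnegativity. It therefore applies for large $M$, and gives the claim for $p_0=p^*+\epsilon z_0$ with all sufficiently small $\epsilon>0$. ■
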